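\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\tedge}{t_{\mathrm{edge}}}
\newcommand{\taucov}{\tau_{\mathrm{cov}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\com}{\operatorname{com}}

\begin{document}

\title{True Self-Avoiding Walk in Equilibrium:\\ Cover Times and Integration Error on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the true self-avoiding walk (TSAW) with directed-edge repulsion outperforms the Markov chain it is built from. The answer depends on its initial memory.

Suppose that the walk starts from an invariant law constructed from a random spanning tree. Then, on every finite connected graph with $m$ edges and for every repulsion strength $\lambda>0$, its cover time satisfies
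\[
\Ebb\,\taucov\le C_\lambda\sqrt{(\thit+m)\,\tcov},
\]
where $\thit$ and $\tcov$ are the hitting and cover times of simple random walk. With $n$ vertices, this gives $O(n\log^{3/2}n)$ on the two-dimensional torus, and $O(n\sqrt{\log n})$ on bounded-degree expanders and on tori of fixed dimension at least three. We prove a lower bound of order $n\sqrt{\log n}$ for all bounded-degree graphs of minimum degree at least three.

For any finite irreducible kernel, reversible or not, the equilibrium TSAW also has a time-uniform error bound. Up to a boundary term, the sum of a centered observable is sub-Gaussian on the scale that the base chain reaches by time $\thit$. Here the constant depends on $\lambda$ and on the smallest positive transition probability.

In contrast, for every $\lambda$ there are planar graphs of maximum degree four on which TSAW with empty memory needs at least $cn^{3/2}/\log n$ steps to cover, while simple random walk needs $O(n\log^2 n)$.
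\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $P$ be an irreducible Markov kernel on a set $V$ of $n\ge2$ states, with stationary distribution $\pi$, and fix $\lambda>0$. The TSAW sampler of Ding and Anantharam \cite{DA} stores a number $\epsilon_t(x,y)$ for each transition with $P_{xy}>0$. When $X_t=x$, it moves according to
\begin{equation}\label{eq:rule}
\Pbb(X_{t+1}=y\mid\mathcal F_t)
=\frac{P_{xy}e^{-\lambda\epsilon_t(x,y)}}{\sum_z P_{xz}e^{-\lambda\epsilon_t(x,z)}} .
\end{equation}
Write $L_t(x)$ for the number of departures from $x$ in the first $t$ steps, and $N_t(x,y)$ for the number of these that go to $y$. The \emph{memory} is
\begin{equation}\label{eq:memory}
\epsilon_t(x,y)=\epsilon_0(x,y)+N_t(x,y)-L_t(x)P_{xy},
\end{equation}
where each row of $\epsilon_0$ sums to zero. By \emph{TSAW on a graph} we mean the case where $P$ is simple random walk on a finite connected simple graph.

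The paper \cite{DA} takes $\epsilon_0=0$ and gives two kinds of evidence that self-avoidance accelerates sampling. The star graph is covered in order $n\log\log n$ steps instead of $n\log n$. For any fixed kernel, the sum
\[
S_t(f):=\sum_{s=0}^{t-1}\bigl(f(X_s)-\pi(f)\bigr)
\]
is almost surely $O(\sqrt{\log t})$. The first result concerns one family of graphs, and the constant in the second contains a factor $n^2$. Neither says whether TSAW explores a general graph faster than random walk, or how long one must wait before its estimates are better.

We answer both questions in terms of standard parameters of the base chain. Let $H(x,y)$ be its expected hitting time of $y$ from $x$, and let $\tcov$ be its expected cover time from the worst starting state. Put
\[
\thit:=\max_{x,y}H(x,y),\qquad
\tedge:=\max_{x,y:\,P_{xy}>0}\frac1{\pi_xP_{xy}},\qquad
t_*:=\thit+\tedge .
\]
On a graph with $m$ edges, $\tedge=2m$. In general $\tedge\le(1+\thit)/p_{\min}$, where $p_{\min}$ is the smallest positive entry of $P$. Throughout, $\kappa\ge1$ is a constant that depends only on $\lambda$ and $p_{\min}$. For TSAW on a graph, it depends only on $\lambda$.

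We keep the rule \eqref{eq:rule} and change only its initial condition, to an invariant law of $(X_t,\epsilon_t)$ that we call the \emph{equilibrium}. Our main result, Theorem~\ref{thm:cover}, says that the cover time $\taucov$ of the equilibrium TSAW satisfies
\[
\Ebb\,\taucov\le C\sqrt{\kappa\,t_*\,\tcov}\quad\text{for reversible }P,
\qquad
\Ebb\,\taucov\le C\sqrt{\kappa\,t_*\,\thit\log n}\quad\text{for all }P.
\]
Consider graphs of bounded degree, where $t_*$ is comparable to $\thit$. The equilibrium TSAW is then never slower than random walk by more than a constant factor, and it is faster by a factor of order at least $\sqrt{\tcov/\thit}$. In particular, the logarithm in Matthews' bound $\tcov\le\thit(1+\log n)$ \cite{Matthews} becomes its square root. Theorem~\ref{thm:lower} shows that the resulting order $n\sqrt{\log n}$ is exact when the degrees are bounded and at least three and $\thit=O(n)$.

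The same estimate controls integration. Let $\sigma_f^2$ be the asymptotic variance of $f$ under the base chain. Theorem~\ref{thm:integration} shows that, at every time $t$ and up to a boundary term, $S_t(f)$ is sub-Gaussian with variance proxy of order
\[
\kappa\,t_*\,\sigma_f^2 .
\]
For the base chain the variance grows like $t\sigma_f^2$. Thus self-avoidance stops the accumulation of variance at time $O(\kappa t_*)$, for every observable and without reversibility.

The initial condition cannot be ignored. Theorem~\ref{thm:cold} gives, for every $\lambda>0$, a family of planar graphs of maximum degree four with the following cover times:
\[
\begin{array}{ll}
\text{TSAW in equilibrium:} & O(n\log^{3/2}n),\\
\text{simple random walk:} & O(n\log^{2}n),\\
\text{TSAW with }\epsilon_0=0\text{:} & \Omega(n^{3/2}/\log n).
\end{array}
\]
So the acceleration seen on the star can become a polynomial slowdown.

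The upper bounds are proved in three steps. We first describe the equilibrium of one row of the memory. We then join the rows along the tree of last exits. Finally, we prove that every linear statistic of the whole memory is sub-Gaussian. The difficulty in the last step is that the orientations of the tree edges have long-range dependence. We handle it with a Chernoff bound for random arborescences (Lemma~\ref{lem:chernoff}), which holds for every irreducible kernel.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:row} treats a single row. The upper bounds are in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:limits}. Some elementary estimates are deferred to the appendices.

\section{Related Work}
\label{sec:related}

Our starting point is \cite{DA}, from which we take the model, the reduction to rows, and the use of the Poisson equation. That paper builds on the self-repellent samplers of Doshi, Hu, and Eun \cite{DHE}. McNulty and Raban \cite{MR} study self-balancing rules on a finite alphabet.

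TSAW was introduced by Amit, Parisi, and Peliti \cite{APP}. The edge-repelling versions have been analyzed through Ray--Knight arguments on $\mathbb Z$ \cite{Toth,TV} and on trees \cite{Nguyen}. On a graph, \eqref{eq:rule} is the directed-edge model of T\'oth and Vet\H{o} \cite{TV}, and their one-dimensional drift is the mechanism behind Theorem~\ref{thm:cold}. A continuous-time, site-repelling version has a Gaussian invariant measure \cite{HTV,EL}, which is not available for \eqref{eq:rule}. Cover times of other history-dependent walks have been studied by simulation \cite{AK} and on special classes of expanders \cite{BCF}. We know of no earlier general comparison between the cover times of TSAW and of random walk.

The walk \eqref{eq:rule} is a randomized relative of the rotor walk. The bounds of Holroyd and Propp \cite{HP} and of Friedrich and Sauerwald \cite{FS} for rotor walks add up the absolute values of the increments of a potential. Our bounds add up their squares. A rotor walk in a recurrent state follows an Eulerian circuit \cite{HLMPPW}, so we do not claim that TSAW is the fastest local exploration rule. Rotor walks with independent initial rotors explore $\mathbb Z^2$ slowly \cite{BP}, which parallels Theorem~\ref{thm:cold}.

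The form of our invariant law is not new. It goes back to the proof of the Markov chain tree theorem by Anantharam and Tsoucas \cite{AT}, and versions for walks with local memory appear in \cite{CGLL,KLS}. What we add is concentration under this law. Negative dependence gives concentration for the unoriented edges of a uniform spanning tree \cite{PP}, but it does not cover their orientations or nonreversible kernels. We use Wilson's cycle popping \cite{Wilson,PW} instead. The comparison with $\tcov$ rests on the theorem of Ding, Lee, and Peres \cite{DLP}.

\section{A warm-up: the equilibrium of a single row}
\label{sec:row}

At the hub of a star, the walk repeatedly updates one row of its memory. We study this case first. Call a random variable $\xi$ \emph{$v$-sub-Gaussian} if $\log\Ebb e^{s(\xi-\Ebb\xi)}\le vs^2$ for all real $s$. A tail bound $\Pbb(|\xi|>a)\le Ce^{-ca^2}$ bounds both $v$ and $|\Ebb\xi|$ in terms of $c$ and $C$. We write $|\cdot|$ for the Euclidean norm and set $\rho:=e^{-\lambda}$.

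Fix a positive probability vector $p$ on $[d]=\{1,\dots,d\}$, with smallest entry $p_{\min}$. The \emph{row chain} has states $(Y,w)$, where $Y\in[d]$ records the last choice and $w\in\mathbb R^d$ has zero sum. It moves to
\[
(j,\;w+\mathbf e_j-p)\qquad\text{with probability}\qquad
q_j(w):=\frac{p_je^{-\lambda w(j)}}{\sum_ip_ie^{-\lambda w(i)}} .
\]
TSAW can be built from row chains, one at each state, that are independent given their initial values. The chain at $x$ advances whenever the walk leaves $x$.

Our first lemma is a variant of the drift estimate in \cite{DA}.

\begin{lemma}[Tails from an empty row]\label{lem:tails}
If $w_0=0$, then $\Pbb(|w_s|>a)\le Ce^{-ca^2}$ for all $s,a\ge0$, where $c,C>0$ depend only on $\lambda$ and $p_{\min}$.
\end{lemma}

\begin{proof}
Fix $j$, and for integers $k\ge0$ put $\phi_s(k):=\Ebb e^{k\lambda w_s(j)}$ and $B_k:=p_{\min}^{-k}e^{\lambda k(k+1)/2}$. We show by induction on $s$ that $\phi_s(k)\le B_k$ for all $k$. This is clear if $s=0$ or $k=0$.

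Some coordinate of $w$ is nonpositive, so $q_j(w)\le p_je^{-\lambda w(j)}/p_{\min}$. With $\alpha=k\lambda$ and $k\ge1$, we obtain
\[
\phi_{s+1}(k)\le e^{-\alpha p_j}\Bigl(B_k+(e^\alpha-1)\frac{p_j}{p_{\min}}B_{k-1}\Bigr)
=e^{-\alpha p_j}\bigl(1+(1-e^{-\alpha})p_j\bigr)B_k\le B_k .
\]
Markov's inequality with $k=\lfloor a/2\rfloor$ gives $\Pbb(w_s(j)>a)\le Ce^{-ca^2}$. To finish, use $|w|\le2d\max_jw(j)$ and $d\le1/p_{\min}$.
\end{proof}

\paragraph{Clocks for a uniform row.}
When $p$ is uniform, an invariant law can be written down using a two-sided version of Rubin's exponential race \cite{Davis}. Let $(E_i)_{i\in\mathbb Z}$ be independent standard exponentials. A \emph{clock} rings at the times
\begin{equation}\label{eq:clock}
u_j:=\frac1\lambda\log T_j,\qquad T_j:=\sum_{i<j}\rho^{-i}E_i,\qquad j\in\mathbb Z .
\end{equation}
Its count at time $u$ is $Z(u):=\max\{j:u_j\le u\}$. By scaling, $(u_{j+1})_j$ has the same law as $(u_j+1)_j$.

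Take independent clocks indexed by $y\in[d]$, and an independent uniform $Y\in[d]$. Define $w$ by subtracting from the vector $(Z^y(u^Y_0))_{y\in[d]}$ the average of its entries. On the time scale $e^{\lambda u}$, a clock with count $j$ rings at rate $\rho^j$. Hence the successive rings after $u_0^Y$ realize the row chain started from $(Y,w)$.

\begin{lemma}[Equilibrium of a row]\label{lem:row}
The row chain has an invariant law $\nu$ under which $Y$ has law $p$ and the following holds. Let $\theta\in\mathbb R^d$ satisfy $\sum_yp_y\theta_y=0$, and set
\[
a(y):=\Ebb[\langle\theta,w\rangle\mid Y=y]-\Ebb\langle\theta,w\rangle .
\]
Then
\begin{enumerate}
\item[\textnormal{(i)}] $\sum_yp_ya(y)^2\le\kappa\sum_yp_y\theta_y^2$;
\item[\textnormal{(ii)}] conditionally on $Y=y$, the variable $\langle\theta,w\rangle$ is $\kappa|\theta|^2$-sub-Gaussian, for each $y$.
\end{enumerate}
Here $\kappa$ depends only on $\lambda$ and $p_{\min}$. If $p$ is uniform, the law given by the clocks has these properties with $\kappa$ depending only on $\lambda$.
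\end{lemma}

The proof is in Appendix~\ref{app:row}. For uniform rows we always use the law given by the clocks.

\section{Acceleration in Equilibrium}
\label{sec:main}

\subsection{Joining the rows along a spanning tree}

Let $\nu_x$ be the law from Lemma~\ref{lem:row} for the row $P_{x\cdot}$, restricted to its support. We enlarge the state of the walk to $(X,\omega)$, where $\omega=(Y_x,w_x)_{x\in V}$. Here $w_x=\epsilon(x,\cdot)$, and $Y_x$ is the last exit from $x$. The rule \eqref{eq:rule} does not use the $Y_x$.

An \emph{arborescence rooted at $r$} is a family of arrows $x\to Y_x$, $x\ne r$, with no directed cycle. The \emph{random arborescence} rooted at $r$ has probability proportional to $\prod_{x\ne r}P_{xY_x}$. Define the \emph{equilibrium} to be the probability measure
\begin{equation}\label{eq:mu}
\mu(r,d\omega)\ \propto\
\one\{(Y_x)_{x\ne r}\text{ is an arborescence rooted at }r\}\prod_{x\in V}\nu_x(dY_x,dw_x).
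\end{equation}
Given $X=r$, the arrows $(Y_x)_{x\ne r}$ form the random arborescence, and $Y_r$ is independent of them with law $P_{r\cdot}$. Given $X$ and all the arrows, the $w_x$ are independent with laws $\nu_x(\cdot\mid Y_x)$.

\begin{lemma}[Invariance]\label{lem:invariance}
The law $\mu$ is invariant for TSAW, and under it $X$ has law $\pi$.
\end{lemma}

\begin{proof}
A step first advances the row chain at the current position $r$. This preserves $\mu$, since $\nu_r$ is invariant and the indicator in \eqref{eq:mu} does not involve row $r$.

The walker then moves from $r$ to the new $Y_r$. For fixed $\omega$, the indicator equals one exactly when the map $x\mapsto Y_x$ has a single cycle and $r$ lies on it. The move permutes this cycle, so it also preserves $\mu$.

Given $X=r$, row $r$ has law $\nu_r$, so the next position has law $P_{r\cdot}$. The law of $X$ is therefore invariant for $P$.
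\end{proof}

On a graph, one samples $\mu$ by drawing a root from $\pi$, an independent uniform spanning tree, a uniform arrow at the root, and one clock for each directed edge.

\subsection{Concentration of the memory}

Let $G_r(y,x)$ be the expected number of visits to $x$ by the base chain, started at $y$, strictly before it hits $r$. We use the identity \cite[Chapter 2]{AF}
\begin{equation}\label{eq:green}
G_r(y,x)=\pi_x\bigl(H(y,r)+H(r,x)-H(y,x)\bigr).
\end{equation}
In particular, $G_r(x,x)\le2\pi_x\thit$.

We also need Wilson's algorithm \cite{Wilson,PW}. Each $x\ne r$ has a stack of independent cards with law $P_{x\cdot}$. The algorithm turns cards one at a time, choosing the next stack from the cards already seen. It discards cards that form a cycle, and ends with one kept card at each $x\ne r$. It has the following properties.
\begin{enumerate}
\item[(W1)] The kept cards form the random arborescence rooted at $r$, and they are independent of the collection of discarded cards.
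\item[(W2)] The expected number of cards turned at $x$ is $G_r(x,x)$.
\item[(W3)] The arrow $Y_x$ has the law of the step that the base chain, started at $x$, takes at its last visit to $x$ before hitting $r$. That is,
\[
\Pbb(Y_x=y)=P_{xy}\bigl(G_r(x,x)-G_r(y,x)\bigr).
\]
\end{enumerate}
By (W2), sampling the tree for a given root costs at most $2\thit$ steps of the base chain on average.

The next lemma is the key estimate. For exponential moments, the arborescence is no worse than a family of independent arrows in which the arrow at $x$ is drawn $G_r(x,x)$ times.

\begin{lemma}[Chernoff bound for random arborescences]\label{lem:chernoff}
Let $(Y_x)_{x\ne r}$ be the random arborescence of an irreducible kernel $P$. For any real function $a$ on transitions, set $A:=\sum_{x\ne r}a(x,Y_x)$ and
\[
\psi_x:=\log\sum_yP_{xy}\exp\Bigl(a(x,y)-\sum_zP_{xz}a(x,z)\Bigr).
\]
Then
\[
\log\Ebb e^{A-\Ebb A}\le\sum_{x\ne r}G_r(x,x)\,\psi_x .
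\]
\end{lemma}

\begin{proof}
We may assume that $\sum_yP_{xy}a(x,y)=0$ for each $x$. Give a card $x\to y$ the score $b(x,y):=a(x,y)-\psi_x$. Let $B$ and $B'$ be the total scores of the kept and the discarded cards. Both are integrable by (W2), and $B-\Ebb B=A-\Ebb A$.

Since $\sum_yP_{xy}e^{b(x,y)}=1$, the exponential of the running score is a nonnegative martingale. Fatou's lemma, (W1), and Jensen's inequality give
\[
1\ge\Ebb e^{B+B'}=\Ebb e^{B}\;\Ebb e^{B'}\ge e^{\Ebb B'}\,\Ebb e^{B}.
\]
Hence $\log\Ebb e^{B-\Ebb B}\le-\Ebb(B+B')$. A fresh card at $x$ has mean score $-\psi_x$. By Wald's identity and (W2), the right side equals $\sum_{x\ne r}G_r(x,x)\psi_x$.
\end{proof}

Call a function $\theta$ on transitions \emph{centered} if $\sum_yP_{xy}\theta(x,y)=0$ for all $x$. Put
\[
\|\theta\|^2:=\sum_{x,y}\pi_xP_{xy}\theta(x,y)^2,
\qquad\text{so that}\qquad
\sum_{x,y:\,P_{xy}>0}\theta(x,y)^2\le\tedge\|\theta\|^2 .
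\]
For $g:V\to\mathbb R$, the function $\theta_g(x,y):=g(y)-Pg(x)$ is centered, and
\begin{equation}\label{eq:energy}
\|\theta_g\|^2=\pi(g^2)-\pi\bigl((Pg)^2\bigr)
=2\pi\bigl(g\,(g-Pg)\bigr)-\pi\bigl((g-Pg)^2\bigr)
\le2\pi\bigl(g\,(g-Pg)\bigr).
\end{equation}
The function $g_v:=H(\cdot,v)$ satisfies $g_v-Pg_v=f_v:=1-\one_v/\pi_v$. Write $\com(v,v'):=H(v,v')+H(v',v)$ for the commute time. Then \eqref{eq:energy} gives
\begin{equation}\label{eq:hitnorm}
\|\theta_{g_v}\|^2\le2\thit,\qquad
\|\theta_{g_v}-\theta_{g_{v'}}\|^2\le2\com(v,v').
\end{equation}

\begin{theorem}[Sub-Gaussian memory]\label{thm:memory}
For every centered $\theta$, the variable $\Phi:=\sum_{x,y}\theta(x,y)\epsilon(x,y)$ is $6\kappa t_*\|\theta\|^2$-sub-Gaussian under $\mu$.
\end{theorem}

\begin{proof}
By homogeneity it suffices to bound $\log\Ebb e^{\Phi-\Ebb\Phi}$. We average first over the rows, then over the arrows, and last over the root.

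\emph{The rows.} Given $X$ and the arrows $Y$, the rows are independent. Lemma~\ref{lem:row}(ii) gives
\[
\log\Ebb\bigl[e^{\Phi-\Ebb[\Phi\mid X,Y]}\bigm|X,Y\bigr]\le\kappa\,\tedge\|\theta\|^2 .
\]
By Lemma~\ref{lem:row}(i), $\Ebb[\Phi\mid X,Y]$ is a constant plus $A:=\sum_{x\in V}a(x,Y_x)$, where $a$ is centered and $\|a\|^2\le\kappa\|\theta\|^2$.

\emph{The arrows.} Condition on $X=r$, and write $\Ebb_r$ for the conditional expectation. Split $a=a'+a''$ with $a':=a\one\{|a|\le1\}$, and split $A=A'+A''$ accordingly. Since $e^z\le1+z+2z^2$ for $|z|\le2$, the numbers $\psi_x$ associated with $a'$ satisfy
\[
0\le\psi_x\le2\sum_yP_{xy}a(x,y)^2 .
\]
The independent arrow at the root contributes $\psi_r$ with coefficient $1$, and $1\le\pi_r(1+\thit)\le2\pi_r\thit$. Lemma~\ref{lem:chernoff} therefore yields
\[
\log\Ebb_re^{A'-\Ebb_rA'}\le\sum_x2\pi_x\thit\,\psi_x\le4\thit\|a\|^2 .
\]
For the large entries we have, deterministically,
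\[
|A''-\Ebb_rA''|\le\sum_{x,y}|a''(x,y)|\le\sum_{x,y}a(x,y)^2\le\tedge\|a\|^2 .
\]
Thus $\log\Ebb_re^{A-\Ebb_rA}\le4t_*\|a\|^2$.

\emph{The root.} Since $a$ is centered, (W3) and \eqref{eq:green} give
\[
\Ebb_rA=\sum_{x,y}\pi_xP_{xy}a(x,y)H(y,x)-\sum_{x,y}\pi_xP_{xy}a(x,y)H(y,r).
\]
The terms with $x=r$ cancel, in agreement with $\Ebb_ra(r,Y_r)=0$. The first sum does not depend on $r$. In the second we may replace $H(y,r)$ by $\theta_{g_r}(x,y)$, again because $a$ is centered. By Cauchy--Schwarz and \eqref{eq:hitnorm}, its absolute value is at most $\sqrt{2\thit}\,\|a\|$. Hoeffding's lemma shows that $\Ebb[A\mid X]$ is $\thit\|a\|^2$-sub-Gaussian.

Adding the three contributions gives at most $\kappa\tedge\|\theta\|^2+5t_*\|a\|^2\le6\kappa t_*\|\theta\|^2$.
\end{proof}

\subsection{Integration error and cover time}

For $f:V\to\mathbb R$, let $g$ solve the Poisson equation $g-Pg=f-\pi(f)$, and write $\osc g:=\max g-\min g$. The asymptotic variance of $f$ under the base chain is $\sigma_f^2=\|\theta_g\|^2$.

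\begin{theorem}[Integration error in equilibrium]\label{thm:integration}
Let $P$ be any finite irreducible kernel, and start TSAW from $\mu$. For all $f$, all $t\ge0$, and all $u>0$, we have $\Ebb S_t(f)=0$ and
\[
\Pbb\bigl(|S_t(f)|>\osc g+u\bigr)\le2\exp\Bigl(-\frac{u^2}{96\,\kappa\,t_*\,\sigma_f^2}\Bigr).
\]
The right side is read as zero when $\sigma_f=0$.
\end{theorem}

\begin{proof}
The mean is zero by Lemma~\ref{lem:invariance}. For centered $\theta$, put
\[
D_t(\theta):=\sum_{x,y}\theta(x,y)\bigl(\epsilon_t(x,y)-\epsilon_0(x,y)\bigr).
\]
By \eqref{eq:memory}, $D_t(\theta)=\sum_{s<t}\theta(X_s,X_{s+1})$. Taking $\theta=\theta_g$ and telescoping, we get
\begin{equation}\label{eq:poisson}
S_t(f)=D_t(\theta_g)+g(X_0)-g(X_t).
\end{equation}
Both $\epsilon_0$ and $\epsilon_t$ have the equilibrium law. Theorem~\ref{thm:memory} and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:increment}
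\Ebb e^{sD_t(\theta)}\le\exp\bigl(24\kappa t_*\|\theta\|^2s^2\bigr),\qquad s\in\mathbb R .
\end{equation}
The claim follows from the Chernoff bound.
\end{proof}

The boundary term in \eqref{eq:poisson} is also present for the base chain. For reversible $P$, the Dirichlet principle bounds it by $(\osc g)^2\le2\thit\,\pi(g\,(g-Pg))$.

For example, on a regular expander of bounded degree, $t_*=O(n)$ and $\pi(g\,(g-Pg))=O(1)$ whenever $|f|\le1$. So $\Ebb S_t(f)^2=O(n)$ at all times, and the root mean square error of the estimator is $O(\sqrt n/t)$. No walk chosen independently of $f$ does better uniformly in $t$ and $f$. Indeed, if $t/n$ is at distance at least $1/4$ from the integers, then $\sum_v(L_t(v)-t/n)^2\ge n/16$, and this sum is the average of $S_t(f)^2$ over $f\in\{\pm1\}^V$.

\begin{theorem}[Cover time in equilibrium]\label{thm:cover}
Let $P$ be any finite irreducible kernel, and start TSAW from $\mu$. Put $\Gamma:=\sqrt{\thit\log n}$. If $P$ is reversible, one may instead take $\Gamma:=\sqrt{\tcov}$. There is a universal constant $C$ such that, for all $t,u\ge0$,
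\begin{equation}\label{eq:blanket}
\Pbb\Bigl(\max_{v}\Bigl|\frac{L_t(v)}{\pi_v}-t\Bigr|>C\sqrt{\kappa t_*}\,\bigl(\Gamma+u\sqrt{\thit}\bigr)\Bigr)\le2e^{-u^2},
\end{equation}
and
\[
\Ebb\,\taucov\le C\sqrt{\kappa t_*}\;\Gamma .
\]
In particular, on every connected graph with $m$ edges, $\Ebb\,\taucov\le C_\lambda\sqrt{(\thit+m)\,\tcov}$.
\end{theorem}

\begin{proof}
We have $S_t(f_v)=t-L_t(v)/\pi_v$, and these numbers have $\pi$-average zero. Put $D_v:=D_t(\theta_{g_v})$. By \eqref{eq:poisson},
\[
\max_v|S_t(f_v)|\le\max_{v,v'}|S_t(f_v)-S_t(f_{v'})|\le2\thit+\max_{v,v'}|D_v-D_{v'}| .
\]
By \eqref{eq:hitnorm} and \eqref{eq:increment}, $D_v-D_{v'}$ has mean zero and is $48\kappa t_*\com(v,v')$-sub-Gaussian.

Let $\gamma_2$ be Talagrand's chaining functional of the metric space $(V,\sqrt{\com})$, whose diameter is at most $\sqrt{2\thit}$. The generic chaining tail bound \cite[Section 8.5]{Vershynin} shows that, with probability at least $1-2e^{-u^2}$,
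\[
\max_{v,v'}|D_v-D_{v'}|\le C\sqrt{\kappa t_*}\,\bigl(\gamma_2+u\sqrt{\thit}\bigr).
\]
On any space of $n$ points, $\gamma_2$ is at most a constant times the diameter times $\sqrt{\log n}$. For every finite irreducible reversible chain, Ding, Lee, and Peres \cite{DLP} proved that $\gamma_2^2$ and $\tcov$ agree up to universal constants. In both cases $\gamma_2\le C\Gamma$ and $\sqrt{\thit}\le C\Gamma$, which proves \eqref{eq:blanket}.

If $\taucov\ge t$, some $L_t(v)$ vanishes, so the maximum in \eqref{eq:blanket} is at least $t$. Summing the resulting bounds on $\Pbb(\taucov\ge t)$ over $t$ bounds the expectation.
\end{proof}

On bounded-degree expanders and on tori of fixed dimension at least three, $\thit=O(n)$. There the theorem gives $O(n\sqrt{\log n})$, whereas $\tcov$ has order $n\log n$. On the two-dimensional torus $\thit=O(n\log n)$, and it gives $O(n\log^{3/2}n)$, whereas $\tcov$ has order $n\log^2n$.

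\section{Limits of the Acceleration}
\label{sec:limits}

\subsection{A matching lower bound}

\begin{theorem}[Lower bound in equilibrium]\label{thm:lower}
Let $G$ be a connected graph on $n$ vertices with all degrees in $[3,\Delta]$. The equilibrium TSAW on $G$ satisfies
\[
\Ebb\,\taucov\ge c\,n\sqrt{\log n},
\]
where $c>0$ depends only on $\lambda$ and $\Delta$. Hence, on families of such graphs with $\thit=O(n)$, its expected cover time is $\Theta(n\sqrt{\log n})$.
\end{theorem}

The idea is to find leaves of the spanning tree whose incoming clocks stay silent for a long time. Until it enters such a leaf $v$, the walk behaves as the equilibrium TSAW on $G-v$. We need two elementary facts, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Silent clocks and leaves]\label{lem:aux}
\begin{enumerate}
\item[\textnormal{(i)}] For $u\in\mathbb R$ and $a\ge1$, a clock has no ring in $(u,u+a]$ with probability at least $e^{-C_\lambda a^2}$.
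\item[\textnormal{(ii)}] Let $G$ be as in Theorem~\ref{thm:lower}, and put $b:=1/(4\Delta^2)$. A uniform spanning tree of $G$ has at least $bn$ leaves with probability at least $b$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $n$ is large. Construct the walk from the root $r$, the tree, the arrow $Y_r$, and the clocks of the directed edges. Row $x$ starts at the time $u(x)$ of ring number $0$ of the clock $(x,Y_x)$. Let
\[
k:=\lfloor c_1\sqrt{\log n}\rfloor,\qquad \beta:=e^{-4C_\lambda\Delta k^2},
\]
where $c_1>0$ is small enough that $\beta\ge n^{-1/2}$.

Call $v$ \emph{eligible} if it is a leaf of the tree and is neither $r$ nor a neighbor of $r$. No arrow points to an eligible vertex. Call an eligible $v$ \emph{shielded} if, for every $y\sim v$, the clock $(y,v)$ has no ring in $(u(y),u(y)+2k]$.

Condition on the root, the arrows, and all clocks that do not point into eligible vertices. This determines every $u(x)$. The eligible vertices are then shielded independently, each with probability at least $\beta$ by Lemma~\ref{lem:aux}(i). Using independent coins, thin the shielded vertices to a set $U$ that contains each eligible vertex with conditional probability exactly $\beta$. By Lemma~\ref{lem:aux}(ii) and binomial concentration,
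\begin{equation}\label{eq:Ubig}
\Pbb\bigl(|U|\ge\beta bn/2\bigr)\ge b-o(1).
\end{equation}

For eligible $v$, let $X'$ be the walk on $G-v$ that uses the same root, arrows, and clocks, and let $L'$ count its departures. The two walks agree until $X$ enters $v$. If $v\in U$ and $X$ enters $v$ from $y$, it has already used all rings of the clock $(y,Y_y)$ in $(u(y),u(y)+2k]$. So if $v\in U$ is visited by time $t$, the following event $F_v$ occurs: for some $y\sim v$, either $L'_t(y)\ge k$, or ring number $k$ of the clock $(y,Y_y)$ comes after $u(y)+2k$. The event $F_v$ does not involve the clocks into $v$ or the coin of $v$. Therefore
\[
\Pbb(v\in U,\ v\text{ is visited by time }t)\le\beta\,\Pbb(v\text{ is eligible},\ F_v).
\]

If $v$ can be a leaf, then $G-v$ is connected. Given that $v$ is a leaf, the rest of the tree is a uniform spanning tree of $G-v$. Each root at distance at least two from $v$ has stationary probability no larger in $G$ than in $G-v$. Hence the last probability is at most the probability of $F_v$ for the equilibrium TSAW on $G-v$.

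For that walk, Lemma~\ref{lem:invariance} gives $\Ebb L'_t(y)\le t\Delta/n$. Also $\Pbb(u_k-u_0>2k)\to0$, because $u_k-k$ has the law of $u_0$. It follows that the expected number of vertices of $U$ visited by time $t$ is at most
\[
\beta n\Bigl(\frac{\Delta^2t}{nk}+o(1)\Bigr).
\]
Take $t:=\lfloor b^2nk/(4\Delta^2)\rfloor$. By Markov's inequality, this number reaches $\beta bn/2$ with probability at most $b/2+o(1)$. Together with \eqref{eq:Ubig}, this gives $\Pbb(\taucov>t)\ge b/2-o(1)$. The last assertion of the theorem now follows from Theorem~\ref{thm:cover}.
\end{proof}

\subsection{Empty memory can cause a polynomial slowdown}

Let $G_{M,K}$ be the square grid on $\{0,\dots,M\}^2$ with every edge replaced by a path of $K$ edges. For fixed $K$, it has $n\asymp M^2$ vertices, and its effective resistances are $O(\log n)$. Thus $\thit=O(n\log n)$ and $\tcov=O(n\log^2n)$. By Theorem~\ref{thm:cover}, the equilibrium TSAW covers it in expected time $O(n\log^{3/2}n)$.

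\begin{theorem}[Slowdown from empty memory]\label{thm:cold}
For every $\lambda>0$ there are $K$ and $c>0$ such that TSAW on $G_{M,K}$ with $\epsilon_0=0$ satisfies
\[
\Pbb\bigl(\taucov\ge c\,n^{3/2}/\log n\bigr)\to1\qquad\text{as }M\to\infty,
\]
uniformly in the starting vertex.
\end{theorem}

Fix two neighbors of a vertex, and call them forward and backward. The departures to these two neighbors form a row chain with $p=(\frac12,\frac12)$ started from zero, whatever the degree of the vertex. Let $B(a)$ be the number of backward departures before the $a$-th forward departure. The next lemma is a form of the drift found in \cite{TV}.

\begin{lemma}[Two-neighbor drift]\label{lem:drift}
For every integer $a\ge1$, we have $\Ebb B(a)\ge a-\frac12$, and $B(a)$ is $C_\lambda$-sub-Gaussian.
\end{lemma}

\begin{proof}
Let $\delta_s$ be the number of backward choices minus the number of forward choices among the first $s$. Put $\xi:=B(a)-a+\frac12$. For integers $k\ge0$,
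\[
\{\xi\ge k+\tfrac12\}=\{\delta_{2a-1+k}\ge k+1\},\qquad
\{\xi\le-k-\tfrac12\}=\{\delta_{2a-1-k}\le-k-1\},
\]
where the second event is understood to be empty if $k\ge a$. Lemma~\ref{lem:tails} now gives the sub-Gaussian bound.

The law of $\delta_s$ is symmetric, and $|\delta_s|$ is a nearest-neighbor Markov chain started at zero. Two copies with the same parity cannot cross without meeting. Hence $|\delta_{s+2}|$ stochastically dominates $|\delta_s|$. So the first event above is at least as likely as the second for every $k$, and $\Ebb\xi\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
Let $o$ be the starting vertex. Choose $z$ on the top or bottom side of the grid, at vertical distance at least $M/2$ from $o$. We bound the hitting time $\tau$ of $z$ from below. All counts below are taken at time $\tau$.

\emph{Large local times along a path.} For a self-avoiding path $\gamma=(x_0,\dots,x_j=z)$, let $B_i$ be the function $B$ at $x_i$, with forward neighbor $x_{i+1}$ and backward neighbor $x_{i-1}$. Define
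\[
a_{j-1}:=1,\qquad a_{i-1}:=1+B_i(a_i)\quad(1\le i\le j-1),\qquad a(\gamma):=a_0 .
\]
The $B_i$ are independent. By Lemma~\ref{lem:drift}, each increment $a_{i-1}-a_i$ has conditional mean at least $1/2$ and is conditionally $C_\lambda$-sub-Gaussian. Thus $\Pbb(a(\gamma)\le j/4)\le e^{-\eta j}$ for some $\eta>0$ depending only on $\lambda$.

At most $4\cdot3^{\lceil j/K\rceil}$ self-avoiding paths of length $j$ end at $z$. Choose $K$ with $3^{1/K}\le e^{\eta/2}$. With probability tending to one, every such path of length at least $M/4$ then has $a(\gamma)\ge M/16$.

The net flow $J(x,y):=N(x,y)-N(y,x)$ is an integer unit flow from $o$ to $z$. So there is a self-avoiding path $o=x_0,\dots,x_j=z$ with $J(x_i,x_{i+1})\ge1$ for all $i$. If $N(x_i,x_{i+1})\ge a_i$, then
\[
N(x_{i-1},x_i)\ge1+N(x_i,x_{i-1})\ge1+B_i(a_i)=a_{i-1}.
\]
By backward induction, $N(x_i,x_{i+1})\ge a_i=a(x_i,\dots,x_j)$ for all $i$. Put $\ell(x):=L(x)/\deg x$. The path meets every horizontal line of the grid whose vertical distance from $z$ lies between $M/4$ and $M/2$. Hence at least $M/5$ horizontal lines contain a vertex with $\ell\ge M/64$.

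\emph{Spreading the bound.} We may assume that $\tau\le n^2$. By Lemma~\ref{lem:tails} and a union bound over the first $n^2$ steps of every row chain, we may also assume that $\max|\epsilon|\le C\sqrt{\log n}$. By \eqref{eq:memory},
\[
J(x,y)=\ell(x)-\ell(y)+\epsilon(x,y)-\epsilon(y,x).
\]
Multiply by $\ell(x)-\ell(y)$ and sum over the edges. The left side becomes $\ell(o)-\ell(z)$. With $\mathcal E:=\sum_{\{x,y\}}(\ell(x)-\ell(y))^2$, Cauchy--Schwarz gives
\[
\mathcal E\le|\ell(o)-\ell(z)|+C\sqrt{n\log n}\,\sqrt{\mathcal E}
\le\bigl(\sqrt n+C\sqrt{n\log n}\bigr)\sqrt{\mathcal E}.
\]
So $\mathcal E\le Cn\log n$.

The horizontal lines are edge-disjoint. Hence at least $M/10$ of the lines found above each contribute at most $CM\log n$ to $\mathcal E$. On such a line, Cauchy--Schwarz shows that $\ell\ge M/128$ at all vertices within distance $cM/\log n$ of the large value. Therefore
\[
\tau=\sum_xL(x)\ge\sum_x\ell(x)\ge c'M^3/\log n ,
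\]
and the theorem follows because $n\asymp M^2$.
\end{proof}

\section{Conclusion}

In equilibrium, TSAW covers any bounded-degree graph within a constant times the geometric mean of the hitting and cover times of random walk. For any irreducible kernel, the variance of its sums stops growing by time $O(\kappa t_*)$, up to a boundary term. Both facts follow from one concentration inequality for the tree of last exits. With empty memory, the same transition rule can be polynomially slower than random walk, at every repulsion strength.

Our upper bounds require the equilibrium start, and we do not claim that the walk with empty memory converges to $\mu$. The law $\mu$ is explicit on graphs; for nonuniform rows we obtain $\nu_x$ only as a limit of averages of the row chain. We do not know whether the order $n\log^{3/2}n$ is exact on the two-dimensional torus, or which graphs the walk with empty memory covers faster than random walk.

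\appendix

\section{Proof of Lemma~\ref{lem:row}}
\label{app:row}

\begin{proof}
\emph{General rows.} The row chain is Feller. By Lemma~\ref{lem:tails}, the time averages of its laws from $w_0=0$ are tight. Any limit point $\nu$ is invariant and obeys the tail bound of that lemma. Since $w$ is integrable under $\nu$, invariance gives $\Ebb(\mathbf e_Y-p)=0$, so $Y$ has law $p$.

Conditioning on $Y=y$ multiplies the tail bound by at most $1/p_{\min}$. As $|\langle\theta,w\rangle|\le|\theta||w|$, this gives (ii) and $|a(y)|\le C|\theta|$. Then (i) follows from $|\theta|^2\le p_{\min}^{-1}\sum_yp_y\theta_y^2$.

\emph{Uniform rows: invariance.} Let $F$ be a nonnegative function on states, and write $F(y,j)$ for its value at the state just after ring $j$ of clock $y$. Let $(y,j)^+$ be the next ring among all the clocks. Shifting all ring indices and all times by the same integer preserves the joint law of the clocks and does not change the states. Therefore
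\begin{align*}
\sum_y\Ebb F\bigl((y,0)^+\bigr)
&=\sum_{y,z,j}\Ebb\bigl[F(z,j);\ (y,0)^+=(z,j)\bigr]\\
&=\sum_{y,z,j}\Ebb\bigl[F(z,0);\ (y,-j)^+=(z,0)\bigr]
=\sum_z\Ebb F(z,0),
\end{align*}
since every ring has exactly one predecessor. Dividing by $d$ proves invariance.

\emph{Uniform rows: the estimates.} The variable $T_0=\sum_{i\ge1}\rho^iE_{-i}$ has a finite exponential moment. For integers $k\ge1$,
\[
\Pbb(T_0\le\rho^k)\le\prod_{i=1}^k\Pbb(E_{-i}\le\rho^{k-i})\le\rho^{k(k-1)/2}.
\]
Hence $u_0$ has sub-Gaussian tails, with constants depending only on $\lambda$. Since $\Pbb(Z(u)\ge j)=\Pbb(u_0+j\le u)$, the count $Z(u)$ has the law of $\lfloor u-u_0\rfloor$. Thus $Z(u)$ is $C_\lambda$-sub-Gaussian, and $h(u):=\Ebb Z(u)$ satisfies $|h(u)-u|\le C_\lambda$.

Condition on $Y=y$, and write $u=u_0^y$. Because $\sum_z\theta_z=0$ and $Z^y(u)=0$,
\[
\langle\theta,w\rangle=\sum_{z\ne y}\theta_z\bigl(Z^z(u)-h(u)\bigr)-\theta_y\,h(u).
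\]
Given $u$, the terms of the sum are independent and centered, so the sum is $C_\lambda|\theta|^2$-sub-Gaussian. The last term is $C_\lambda\theta_y^2$-sub-Gaussian. This proves (ii). It also gives $a(y)=-\theta_y\,\Ebb h(u_0)$, which proves (i).
\end{proof}

\section{Proof of Lemma~\ref{lem:aux}}
\label{app:aux}

\begin{proof}
(i) Let $j:=\lceil u+a\rceil$. If $T_j\le e^{\lambda u}$ and $E_j>1$, then $T_{j+1}>e^{\lambda(u+a)}$, so there is no ring in $(u,u+a]$. By scaling, this has probability at least $e^{-1}\Pbb(T_0\le s)$, where $s:=\rho^{a+1}$.

Let $I$ be the least integer with $\rho^I/(1-\rho)\le s/4$, so that $I\le C_\lambda a$. By Markov's inequality, $\sum_{i>I}\rho^iE_{-i}\le s/2$ with probability at least $1/2$. The first $I$ terms of $T_0$ sum to at most $s/2$ if $E_{-i}\le(1-\rho)s/2$ for all $1\le i\le I$. Hence
\[
\Pbb(T_0\le s)\ge\tfrac12\bigl((1-\rho)s/4\bigr)^I\ge e^{-C_\lambda a^2}.
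\]

(ii) Let $\Lambda(\mathcal T)$ be the number of leaves of a spanning tree $\mathcal T$. The tree has fewer than $\Lambda(\mathcal T)$ vertices of degree at least three. We count pairs $(\mathcal T,(x,y))$, where $(x,y)$ is an oriented edge of $G$ that is not in $\mathcal T$. Each tree occurs in at least $3n-2(n-1)\ge n$ pairs.

At most $2\Delta\sum_{\mathcal T}\Lambda(\mathcal T)$ pairs have $\deg_{\mathcal T}y\ne2$. If $\deg_{\mathcal T}y=2$, let $xz$ be the first edge of the path in $\mathcal T$ from $x$ to $y$. Then $\mathcal T':=\mathcal T-xz+xy$ is a spanning tree in which $y$ has degree three, and the pair can be recovered from $(\mathcal T',y,x,z)$. So there are at most $\Delta^2\sum_{\mathcal T'}\Lambda(\mathcal T')$ such pairs.

It follows that $\Ebb\Lambda\ge n/(2\Delta+\Delta^2)\ge2bn$. Since $\Lambda\le n$, we conclude that $\Pbb(\Lambda\ge bn)\ge b$.
\end{proof}

\end{document}
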